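# Sharp Fluctuation Bounds on the Systematic Error in Free Energy Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free energy estimate built from $n$ work values has a variance, which can be measured, and a systematic error, which cannot. We ask which errors are compatible with a given variance at a given, finite $n$. We show that at equal variance the error is ordered by the skewness of the work distribution. This determines the exact range of the error over all log-concave work distributions, for every $n$, and yields a parameter-free lower bound on the free energy. The bound is finite precisely below a critical variance, asymptotic to $\pi^2(k_BT)^2/(3\log n)$. For each fixed log-concave distribution it recovers the entire leading error, whether the variance of the Boltzmann factor is finite or divergent.

---

**Introduction.** Free energy differences are obtained, in simulations and in single-molecule experiments, from an exponential average of the work $w$ needed to switch between two states [1]. With energies in units of $k_BT$, the exact difference and its estimate from $n$ independent switches are

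$$
f=-\log\langle e^{-w}\rangle,\qquad \mathcal F_n=-\log\Big[\frac1n\sum_{i=1}^n e^{-w_i}\Big]. \tag{1}
$$

Averaging over many blocks of size $n$ [2] gives the mean $f_n=\langle\mathcal F_n\rangle$ and the variance $v_n=\operatorname{Var}\mathcal F_n$. It does not give the systematic error $b_n=f_n-f\ge0$.

Zuckerman and Woolf [3] found that $b_n\sim v_n/2$ as $n\to\infty$ when $z=e^{-w}$ has finite variance, and asked whether $f$ can be extrapolated without parameters. For power-law tails of $z$, they later replaced $1/2$ by a constant depending on the tail exponent [4]. Neither relation says when $n$ is large enough. Approximations and scaling limits for the error are available for Gaussian work [5] and for other parametric families [6,7]. Chatterjee and Diaconis [8] expressed the necessary sample size through a relative entropy, which is usually unknown, and showed that the empirical variance of the weights is unreliable as a test of convergence.

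We pose the question at fixed $n$: *which points of the $(v_n,b_n)$ plane can a work distribution occupy?* Some condition on its shape is needed. Moving probability $L^{-3}$ to the value $w=-L$ changes $f_n$ and $v_n$ negligibly as $L\to\infty$, but sends $f$ to $-\infty$. We assume mainly that the density of $w$ is log-concave. This includes all three examples illustrated in Ref. [3]: Gaussian work, gamma-distributed $z$, and the regulated power law.

The results are as follows.

(i) At equal $v_n$, a distribution more skewed toward high work has a smaller error, for every $n$.

(ii) Log-concave densities fill exactly the region $A_n(v_n)\le b_n\le B_n(v_n)$, whose boundaries are traced by the two one-sided exponential distributions. Hence

$$
f_n-B_n(v_n)\;\le\; f\;\le\; f_n-A_n(v_n), \tag{2}
$$

and neither side can be improved.

(iii) $B_n(v)$ is finite exactly for $v<v_n^*$, where $v_n^*\sim\pi^2/(3\log n)$. Its limiting form on this scale is explicit.

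(iv) For each fixed log-concave distribution with finite $f$, one has $B_n(v_n)/b_n\to1$.

The tools are classical. The skewness order is van Zwet's [9], and the case $n=1$ of (i) and (ii) follows from standard crossing arguments [10,11]. Laplace transforms were used for such averages by Derrida [12], and Eq. (4) below is a form of the Gumbel-max identity (e.g., [13]). The step we believe to be new is to combine them: after Gumbel noise is added to $\mathcal F_n$, the number of crossings between two distributions no longer depends on $n$.

**Formal Development.** Throughout, $w$ is non-constant and $\langle w^2\rangle<\infty$. We allow $\mu=\langle z\rangle=\infty$, in which case $b_n=\infty$. Shifting $w$ changes neither $b_n$ nor $v_n$. We use the elementary bounds

$$
0\le\mathcal F_n-\min_i w_i\le\log n,\qquad |\mathcal F_n-\tilde{\mathcal F}_n|\le\max_i|w_i-\tilde w_i|, \tag{3}
$$

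where tildes refer to a second work variable.

Let $\phi(t)=\langle e^{-tz}\rangle$, and let $\xi$ be an independent exponential variable of mean one. The variable $X_n=\mathcal F_n+\log(\xi/n)=\log(\xi/\sum_i z_i)$ satisfies

$$
P(X_n>x)=\phi(e^x)^n,\qquad \langle X_n\rangle=f_n-\gamma-\log n,\qquad \operatorname{Var}X_n=v_n+\pi^2/6, \tag{4}
$$

where $\gamma$ is Euler's constant.

The function $u(t)=-\log\phi(t)$ is an increasing concave bijection of $(0,\infty)$. Write $t(u)$ for its inverse and put $g(u)=\log[t(u)/u]$, so that $g$ increases from $g(0^+)=f$. By (4), $X_n$ has the law of $\log(\xi/n)+g(\xi/n)$. Therefore

$$
f_n=\langle g(\xi/n)\rangle,\qquad v_n=2\operatorname{Cov}[\log\xi,\,g(\xi/n)]+\operatorname{Var}g(\xi/n). \tag{5}
$$

It costs nothing to treat two observables together. Let the *spread* $S$ denote either $v_n$ or $f_n-f_k$, for a fixed $k>n$. Put $D(x)=\tilde\phi(e^x)^n-\phi(e^x)^n$. If $\tilde w$ is shifted so that $\tilde f_n=f_n$, then (4) gives

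$$
\int D\,dx=0,\qquad \tilde S-S=\int DJ\,dx, \tag{6}
$$

with $J$ *strictly increasing*. For the variance, $J=2x$. For the block difference,

$$
J=-\frac{\tilde\phi^k-\phi^k}{\tilde\phi^n-\phi^n}=-\frac kn\int_0^1\big[(1-y)\phi^n+y\tilde\phi^n\big]^{k/n-1}dy ,
$$

evaluated at $t=e^x$.

The sign of $D$ is controlled by a Laplace transform. With $\hat h(t)=\int_0^\infty e^{-ty}h(y)\,dy$,

$$
\phi(t)-\tilde\phi(t)=t\,\hat h(t),\qquad h(y)=P(\tilde z>y)-P(z>y). \tag{7}
$$

If $\hat h(0)\in(0,\infty]$, then $\tilde\mu\ge\mu$, strictly so when $\mu<\infty$.

We need two cases of Laguerre's rule of signs [14]. They apply to any $h$ that is not almost everywhere zero and whose transform converges absolutely at the stated zeros. Both conclusions hold for all $t\ge0$, with infinite values allowed.

*Rule 1. If $h\le0$ below some $y_0$, $h\ge0$ above it, and $\hat h(t_1)=0$, then $\hat h(t)$ has the sign of $t_1-t$.*

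Indeed,
$$\hat h(t)=\int e^{-t_1y}\big[e^{(t_1-t)y}-e^{(t_1-t)y_0}\big]h(y)\,dy,$$
and the integrand has that sign.

*Rule 2. If $h\le0$ on an interval, $h\ge0$ off it, and $\hat h(t_1)=\hat h(t_2)=0$ with $t_1<t_2$, then $\hat h(t)$ has the sign of $(t-t_1)(t-t_2)$.*

A one-signed $h$ gives no zero, and Rule 1 allows only one zero for a single sign change. So the ends of the interval satisfy $0<y_1<y_2<\infty$. For $t\ne t_1,t_2$, choose $c_1,c_2$ so that
$$K(y)=e^{-ty}-c_1e^{-t_1y}-c_2e^{-t_2y}$$
vanishes at $y_1$ and $y_2$. An exponential sum has no more real zeros, counted with multiplicity, than its coefficients have sign changes. Hence $y_1,y_2$ are the only zeros of $K$, they are simple, and the coefficients, ordered by exponent, alternate. For large $y$, $K$ therefore has the sign of $(t-t_1)(t-t_2)$. The product $Kh$ has this sign wherever it is nonzero, and $\hat h(t)=\int Kh\,dy$.

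**A Comparison Principle.** Consider first a change of scale, $\tilde w=\rho w+c$ with $\rho>1$, where $c$ is chosen so that $\tilde f_n=f_n$. The function $h$ of (7) has the pattern of Rule 1. Since $\int D=0$, $D$ has a zero $x_1$, and by Rule 1 it has the sign of $x-x_1$. Thus
$$\tilde S-S=\int D\,[J-J(x_1)]\,dx>0,$$
and also $\hat h(0)>0$. Continuity and the limits $\rho\to0,\infty$ follow from (3). We conclude:

*As $\rho$ runs over $(0,\infty)$, the spread of $\rho w$ increases strictly and continuously from $0$ to $\infty$. Its error $b_n$ also increases, strictly while finite.*

We now change the shape. Following van Zwet [9], write $w\succeq\tilde w$ if $w$ has the law of $\chi(\tilde w)$ for a convex nondecreasing function $\chi:\mathbb R\to(-\infty,\infty]$. This says that $w$ is the more skewed toward high work. The relation is unaffected by shifts and positive rescalings of either variable.

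Suppose $w\succeq\tilde w$ and $S\le\tilde S$. Scale $\tilde w$ down until $\tilde S=S$, which can only lower its error, and shift it until $\tilde f_n=f_n$. If the two laws now coincide, so do their errors. Otherwise we make two observations.

First, $I=\{x:\chi(x)<x\}$ is an interval. For $x\in I$, the event $\tilde w<x$ implies $\chi(\tilde w)<x$. For $x\notin I$, the event $\tilde w\ge x$ implies $\chi(\tilde w)\ge x$. Since $h(e^{-x})=P(\tilde w<x)-P(w<x)$, the function $h$ has the pattern of Rule 2.

Second, $D$ has at least two zeros. It is continuous and not identically zero, so $\int D=0$ forces it to take both signs. If it had only one zero $x_1$, then $D\,[J-J(x_1)]$ would have one strict sign away from $x_1$. But by (6), this product integrates to zero.

Rule 2 now gives $\hat h(0)>0$, so $\tilde f\le f$. We have proved, *for every $n$ and for either choice of spread,*

$$
w\succeq\tilde w\ \text{ and }\ S\le\tilde S\quad\Longrightarrow\quad b_n\le\tilde b_n . \tag{8}
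$$

*When $b_n$ is finite, equality requires the two laws to differ only by a shift.*

**Log-Concave Case and an Exact Solution.** By the scaling result, the error along any family $\{s\,w:s>0\}$ is an increasing function of $v_n$. Denote this function by

$$
A_n\ \text{ for } w=s\xi,\qquad B_n\ \text{ for } w=-s\xi,\qquad G_n\ \text{ for Gaussian } w. \tag{9}
$$

The first two families describe the sudden stiffening and softening of a two-dimensional harmonic trap, $\mathcal H_1=(1\pm s)\mathcal H_0$. They have $f=\log(1\pm s)$ and $\phi(t)=\int_0^1\exp(-ty^{\pm s})\,dy$, so (4) gives $A_n$ and $B_n$ by quadrature. For example,

$$
A_1(s^2)=s-\log(1+s),\qquad B_1(s^2)=-s-\log(1-s).
$$

The softened trap has $\mu=\infty$ for $s\ge1$. Hence $B_n(v)$ is finite exactly when $v<v_n^*$, where $v_n^*$ is the variance of $\mathcal F_n$ for $w=-\xi$.

Let $F(x)=P(w\le x)$, with quantile function $Q$, and suppose that $\log F$ is concave. Set $\chi(x)=Q(e^x)$ for $x<0$, and $\chi=\infty$ otherwise. The epigraph of $\chi$ is $\{(x,y):x<0,\ x\le\log F(y)\}$, which is convex. Since $e^{-\xi}$ is uniform, $w\succeq-\xi$, and (8) yields

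$$
b_n\le B_n(v_n)\qquad\text{whenever } F \text{ is log-concave.} \tag{10}
$$

By Prékopa's theorem [15], marginals of log-concave functions are log-concave. So (10) applies to any instantaneous switch with $\mathcal H_0$ and $\mathcal H_1-\mathcal H_0$ both convex. It also applies to any log-concave work density.

For such a density, $1-F$ is log-concave too. The variable $-\log[1-F(w)]$ is exponential, so $\xi\succeq w$, and (8) gives $b_n\ge A_n(v_n)$. This proves (2).

To see that the whole region is occupied, take
$$w=\rho\,[(1-\theta)\xi_1-\theta\xi_2],\qquad 0\le\theta\le1,$$
with independent exponentials $\xi_1,\xi_2$. These densities are log-concave. By (3) and strict monotonicity, the scale $\rho(\theta)$ giving $v_n=v$ is continuous. The error is then continuous in $\theta$, with values in $(0,\infty]$, and runs from $A_n(v)$ to $B_n(v)$. Thus *a finite pair $(v,b)$ with $v>0$ equals $(v_n,b_n)$ for some log-concave density if and only if*

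$$
A_n(v)\le b\le B_n(v). \tag{11}
$$

More can be said when $w$ is a convex function of a Gaussian vector, as for a convex perturbation of a harmonic system. Let $\Phi$ be the normal distribution function. Ehrhard's inequality [16] states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Applied to sublevel sets, it shows that $\Phi^{-1}\circ F$ is concave. Then $Q\circ\Phi$ is convex, and (8) gives

$$
b_n\le G_n(v_n)<\infty . \tag{12}
$$

For these systems, the Gaussian model with the same block variance bounds the error at every $n$.

Block averages alone also suffice. Let $F$ be log-concave and $n_1<n_2<\cdots$. Fit $\tilde w_j=c_j-s_j\xi$ to the two values $f_{n_j}$ and $f_{n_{j+1}}$, and let $L_j$ be its free energy. By (8), $L_j\le f$.

These bounds improve with $j$. Unless the fit is exact, the proof of (8) shows that $\phi-\tilde\phi$ has the sign pattern $+,-,+$, and therefore so does $g-\tilde g$. By (5), the Laplace transform of $g-\tilde g$ at an integer $l$ is $(f_l-\tilde f_l)/l$. It vanishes at $n_j$ and $n_{j+1}$, so Rule 2 makes it positive at $n_{j+2}$. The next observed block difference is thus smaller than that of $\tilde w_j$. The scaling result gives $s_{j+1}\le s_j$, and hence a fitted error at $n_{j+1}$ that is no larger. Consequently

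$$
L_1\le L_2\le\cdots\le f, \tag{13}
$$

which complements the decreasing upper bounds $f_n$ of Ref. [4].

**Finite and Divergent Moments.** To evaluate the bounds for large $n$, we must let the work distribution vary with $n$. Put $p=tu'(t)$ and $\kappa=-u''(t)$, so that $\kappa$ is the variance of $z$ under the weight $e^{-tz}$. Then

$$
r(u)\equiv ug'(u)=\frac Rp,\qquad R\equiv u-p=\int_0^t x\kappa(x)\,dx . \tag{14}
$$

Let $\epsilon_n=r(1/n)$. We say that a sequence of distributions has *index* $\tau\in[0,1]$ if:

(a) $\epsilon_n\to0$, and $r(y/n)/\epsilon_n\to y^\tau$ for every $y>0$.

(b) For each small $\eta>0$ there are $C$ and $u_0\in(0,\infty]$ such that $r(y/n)/\epsilon_n\le C\max(y^{\tau-\eta},y^2)$ for $y\le nu_0$ and large $n$.

(c) If $u_0<\infty$, then $1/\epsilon_n$ and $\langle[g(\xi)-g(1/n)]^2\rangle$ grow at most polynomially in $n$.

For such a sequence,

$$
Y_n\equiv\frac{g(\xi/n)-g(1/n)}{\epsilon_n}=\int_1^\xi\frac{r(y/n)}{\epsilon_n}\frac{dy}{y}\;\longrightarrow\;\frac{\xi^\tau-1}{\tau}
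$$

in mean square, the limit being $\log\xi$ when $\tau=0$. On $\xi\le nu_0$ this is dominated convergence, since $|Y_n|\le C(\xi^{-1/4}+\xi^2)$. The remaining part of $\langle Y_n^2\rangle$ is at most
$$\epsilon_n^{-2}\,n\,e^{-(n-1)u_0}\,\langle[g(\xi)-g(1/n)]^2\rangle,$$
which tends to zero by (c).

Likewise $[g(1/n)-f]/\epsilon_n\to1/\tau$, by dominated convergence if $\tau>0$ and by Fatou's lemma if $\tau=0$. Now $\operatorname{Cov}(\log\xi,\xi^\tau)=\Gamma(1+\tau)H_\tau$, where
$$H_\tau=\gamma+\Gamma'(1+\tau)/\Gamma(1+\tau)$$
increases from $H_0=0$ to $H_1=1$. Substitution in (5) gives

$$
\frac{b_n}{\epsilon_n}\to\Gamma(\tau),\qquad \frac{v_n}{\epsilon_n}\to2H_\tau\Gamma(\tau),\qquad \frac{f_n-f_{2n}}{\epsilon_n}\to(1-2^{-\tau})\Gamma(\tau). \tag{15}
$$

At $\tau=0$ the limits are $\infty$, $\pi^2/3$ and $\log2$. We verify (a)–(c) in the two situations needed, writing $m_j(t)=\langle z^je^{-tz}\rangle$.

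*A fixed distribution with log-concave $F$ and finite $\mu$.* The slope of $\log F$ tends to some $\alpha\in(0,\infty]$ as $x\to-\infty$; set $\alpha=\infty$ if $w$ is bounded below. Put $\tau=\min(\alpha-1,1)$.

If $\alpha>2$, then $\kappa(0^+)$ is finite and positive. If $\alpha\le2$, then $P(z\ge y)$ is regularly varying with exponent $-\alpha$, and is at least $cy^{-\alpha}$ for large $y$. Hence $\alpha>1$ and $\langle z^2\rangle=\infty$. By Karamata's integration and Abelian theorems [17], $\kappa\sim m_2$ is then regularly varying at zero with exponent $\alpha-2$.

In both cases $p\sim u\sim\mu t$, so (14) makes $r$ regularly varying at zero with exponent $\tau$. This gives (a), and Potter's bounds [17] give (b). Condition (c) holds because $g(\xi)$ is square integrable by (4). The distribution therefore has index $\tau>0$, and $\epsilon_n=n^{-\tau+o(1)}$.

The resulting ratio $b_n/v_n\to1/(2H_\tau)$ was found in integral form, for power-law tails, in Ref. [4]. It reproduces the values $1.43$, $0.81$ and $0.61$ reported there for $\alpha=1.25$, $1.5$ and $1.75$.

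*The extremal distributions $w=-\xi/\alpha_n$, with $1\le\alpha_n\to\alpha\in[1,\infty]$.* Again put $\tau=\min(\alpha-1,1)$. Here $z\ge1$, and integration by parts gives

$$
t\,m_{j+1}=\alpha_ne^{-t}+(j-\alpha_n)m_j . \tag{16}
$$

We have $u\ge p\ge t$, and the case $j=0$ gives $p=\alpha_n(e^{u-t}-1)\ge u-t$. Hence $u\le2p$, that is, $r\le1$. Below, $n\to\infty$ and $t\to0$ jointly, at arbitrary relative rates.

Suppose $\alpha>2$. The variables $\alpha_n(z-1)$ converge to a non-constant limit. They are eventually dominated by the square-integrable variable $\alpha_0(e^{\xi/\alpha_0}-1)$, with $2<\alpha_0<\alpha$. So $\alpha_n^2\kappa$ tends to a positive constant. It is also bounded over all $t$, since the weight $e^{-tz}$ lowers the mean of $(z-1)^2$. By (14), $\alpha_n^2r(u)/u$ is bounded for all $u$ and has a positive limit as $u\to0$. The index is $1$, with $u_0=\infty$, and $\epsilon_n=O(1/n)$.

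Suppose $\alpha\le2$. Then $m_0\to1$, $tm_1\to0$, and $m_2\to\infty$ by Fatou's lemma. So (16) gives $tm_3/m_2\to2-\alpha$. Moreover,
$$m_1^2/m_2\to0,\qquad tm_2/m_1\to0 .$$
For $\alpha>1$, these follow from $m_1\to\alpha/(\alpha-1)$ and (16). For $\alpha=1$, they follow from $m_1\to\infty$, $m_1=O(\log1/t)$ and $ct^{-1/2}\le m_2\le\alpha_n/t$.

Since
$$\kappa=\frac{m_2}{m_0}-\frac{m_1^2}{m_0^2},\qquad -\kappa'=\frac{m_3}{m_0}-\frac{3m_1m_2}{m_0^2}+\frac{2m_1^3}{m_0^3},$$
we obtain $\kappa\sim m_2$ and $d\log(t^2\kappa)/d\log t\to\alpha$. Integration in (14) gives $R\sim t^2\kappa/\alpha$, and so

$$
r\sim\frac{t\,m_2}{\alpha\,m_1}\to0 . \tag{17}
$$

The logarithmic derivatives of $R$, $p$ and $u$ with respect to $\log t$ are $t^2\kappa/R$, $1-t^2\kappa/p$ and $1/(1+r)$. They tend to $\alpha$, $1$ and $1$. Therefore $d\log r/d\log u\to\tau$, which implies (a) and (b). At fixed $u_0$, $r(u_0)$ has a positive limit, so $\epsilon_n=n^{-\tau+o(1)}$. Finally, $r\le1$ gives (c). The index is again $\tau$.

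**A Critical Fluctuation.** Take $\alpha_n=1+\delta$ with $\delta=\lambda/\log n$ and fixed $\lambda\ge0$, and evaluate everything at $t=t(1/n)$. Since $1/n\sim tm_1$, we have $\log(1/t)\sim\log n$ and $t^\delta\to e^{-\lambda}$. Then

$$
m_1=\alpha_n\!\int_1^{1/t}\!\frac{dy}{y^{1+\delta}}+O(1)\sim\frac{1-e^{-\lambda}}{\lambda}\log n,\qquad tm_2=\alpha_nt^\delta\!\int_t^\infty\! y^{-\delta}e^{-y}dy\to e^{-\lambda}.
$$

The index is zero, so (15) and (17) give
$$v_n\log n\to\frac{\pi^2}{3}\,\frac{\lambda}{e^\lambda-1}.$$
The case $\lambda=0$ identifies the critical variance,

$$
v_n^*\sim\frac{\pi^2}{3\log n}. \tag{18}
$$

For $\lambda>0$ we have $\mu=\alpha_n/\delta$ and $u/t\sim m_1$, so
$$b_n=\log(\mu t/u)+\epsilon_n\langle Y_n\rangle\to-\log(1-e^{-\lambda}).$$
We eliminate $\lambda$ and use the monotonicity of $B_n$. *For $0<c<\pi^2/3$, the largest error $B_n(c/\log n)$ converges to the unique solution $b$ of*

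$$
c=\frac{\pi^2}{3}\,(e^b-1)\log\frac1{1-e^{-b}} . \tag{19}
$$

Thus a vanishing variance forces a vanishing error, uniformly over log-concave distributions, if and only if $v_n\log n\to0$. Above $v_n^*$, the error can be arbitrarily large, even though for large $n$ independent blocks may agree closely.

**Fluctuations and a Universal Bound.** Let $\tau(v,n)=\min\{1,\log(1/v)/\log n\}$, and consider any sequence $v=v(n)\in(0,1)$. Along a subsequence with $v\ge v_n^*$, we have $v/B_n(v)=0$, and $\tau(v,n)\to0$ by (18).

Otherwise $v$ is the variance belonging to some $\alpha_n>1$, and we may pass to a subsequence with $\alpha_n\to\alpha$. By (15), $v/B_n(v)\to2H_\tau$. Also $v$ has the order of $\epsilon_n$, so $\tau(v,n)\to\tau$. Hence

$$
\sup_{0<v<1}\Big|\frac{v}{B_n(v)}-2H_{\tau(v,n)}\Big|\longrightarrow0 . \tag{20}
$$

The lower boundary is simpler. For $w=s\xi$, the variable $Y=\sum_iz_i/(n\mu)$ has mean one and variance $\theta=s^2/[(1+2s)n]$. Suppose $\theta\le1/12$, which implies $s/n\le1/2$. From $\langle(z/\mu-1)^4\rangle\le C\min(s^4,s^3)$ we get $\langle(Y-1)^4\rangle\le C\theta^2$.

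Multiplying each $z_i/\mu$ by an independent gamma variable of mean one and shape $1+1/s$ produces a gamma variable of mean one and shape $1/s$. Conditional Jensen's inequality then gives $\langle1/Y\rangle\le(1-s/n)^{-1}\le2$.

Both $2(Y-1-\log Y)$ and $\log^2Y$ differ from $(Y-1)^2$ by at most $C|Y-1|^3(1+Y^{-1/4})$. By Hölder's inequality, $2b_n$ and $v_n$ therefore both equal $\theta+O(\theta^{3/2})$. Since $\theta$ and $v_n$ both increase with $s$,

$$
A_n(v)=v/2+O(v^{3/2})\qquad\text{as }v\to0,\text{ uniformly in }n. \tag{21}
$$

Equations (11), (20) and (21) fix the range of the law of Ref. [3]. *As $n\to\infty$ and $v_n\to0$, the relation $b_n\sim v_n/2$ holds uniformly over log-concave densities if and only if $v_n\le n^{-1+o(1)}$.*

Finally, fix a distribution with log-concave $F$ and finite $f$. It has an index $\tau>0$, so (15) gives $v_n/b_n\to2H_\tau$ and $\tau(v_n,n)\to\tau$. Together with (10) and (20), this yields

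$$
f_n-f\le B_n(v_n)\ \text{ for every }n,\qquad \lim_{n\to\infty}\frac{f_n-f}{B_n(v_n)}=1 . \tag{22}
$$

One function therefore serves for both finite and divergent Boltzmann moments. No tail exponent has to be fitted.

The bounds (13) with $n_j=2^j$ are asymptotically exact in the same sense. Here $f_n-f_{2n}=n^{-\tau+o(1)}$, whereas for $w=-\xi$ this difference has order $1/\log n$. So the fitted $\alpha_n$ eventually exceed one. By (15) and the estimates of $\epsilon_n$, every convergent subsequence of them has the same index $\tau$. The true and fitted errors are then both asymptotic to $(f_n-f_{2n})/(1-2^{-\tau})$, and $f-L_j=o(b_{n_j})$.

**Conclusions.** For log-concave work densities, we have determined exactly what the mean and variance of an $n$-sample estimate imply about the free energy. The answer is the interval (2), whose ends are attained by a softened and a stiffened harmonic trap. Its lower end is a parameter-free extrapolation of the kind sought in Ref. [3]. It never overshoots, is finite exactly below the critical variance (18), and asymptotically removes the whole leading error.

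The analysis assumes independent work values and, as in Ref. [3], enough blocks for $f_n$ and $v_n$ to be known. Their statistical uncertainty must be allowed for in applications. Log-concavity is also an assumption about the unsampled low-work tail, and has to be justified on physical grounds, such as convexity of the Hamiltonians. A rare, separate low-work pathway would violate it.
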